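\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Tail exponents of backward stochastic Riccati equations with constant coefficients driven by fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limits of the integrability of the solution $(K,\Theta)$ to the backward stochastic Riccati equation of Han, Hu and Li, which is driven by a fractional Brownian motion with $H>1/2$ and its underlying Brownian motion. We take constant coefficients, a nonzero fractional coefficient, positive control and terminal weights, and a nonnegative running state weight. If the control enters the drift and not the Brownian term, then $K$ has a Weibull tail of exponent $2H$. Otherwise $K$ and the $L^2$ norm of $\Theta$ in time have lognormal tails. The leading constants of these logarithmic asymptotics are identified. In the first case the $L^2$ norm of $\Theta$ has tail exponent $2$. Away from time zero, a positive running state weight raises this exponent to $2H+1$. The last two statements hold up to logarithmic factors. For vector systems with scalar multiplicative noise and control in the drift only, the exponent of $K$ is $2H/(2n+1)$ when the Kalman rank condition is first met at the power $n$, and the tail is lognormal when that condition fails.
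\end{abstract}

\section{Introduction}
In this paper, we ask how large the random value of the following linear quadratic (LQ, in short) problem can be. The cost
\begin{equation}\label{cost}
J(u;t,x)=\E^{\F_t}\Big[\int_t^T\big(SX_s^2+Ru_s^2\big)ds+GX_T^2\Big]
\end{equation}
is minimized over adapted controls $u$, and the state obeys
\begin{equation}\label{state}
dX_s=(AX_s+Bu_s)ds+(CX_s+Du_s)dW_s+FX_s\circ dW_s^H,\qquad X_t=x.
\end{equation}
The fractional Brownian motion $W^H$ has Hurst parameter $H\in(1/2,1)$ and is built from the Brownian motion $W$. The last integral is pathwise. Han, Hu and Li \cite{HHL} wrote the value as $K_tx^2$ and derived the backward stochastic Riccati equation (BSRE, in short)
\begin{equation}\label{bsre}
\left\{\begin{aligned}
&-dK_t=\Phi(K_t,\Theta_t)dt+2FK_t\circ dW_t^H-\Theta_tdW_t,\qquad K_T=G,\\
&\Phi(K,\Theta)=(2A+C^2)K+2C\Theta+S-\frac{((B+CD)K+D\Theta)^2}{R+D^2K}.
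\end{aligned}\right.
\end{equation}
Their Lemma 4.3 and Theorem 5.1, which allow random coefficients, state that
\begin{equation}\label{L2}
\E\sup_{0\le t\le T}K_t^2<\infty,\qquad \E\int_0^T\Theta_t^2dt<\infty .
\end{equation}

Without the fractional term much more is true. BSREs go back to Bismut \cite{Bi}, and Tang \cite{T1,T2} solved them for bounded random coefficients, with $K$ bounded. For constant coefficients and $F=0$, $K$ is deterministic and $\Theta=0$. Under fractional noise, LQ problems were treated by Hu and Zhou \cite{HZ} and by Duncan and Pasik-Duncan \cite{DP}. Diehl et al.\ \cite{DFG} considered multiplicative noise whose whole path is known to the controller.

Tail estimates have been obtained mainly for uncontrolled equations. Cass et al.\ \cite{CLL} combined pathwise estimates with Borell's inequality \cite{Bo} for Gaussian rough equations. Boedihardjo et al.\ \cite{BGW} studied optimal tail estimates in the fractional case. L\'opez-Mimbela and P\'erez-Su\'arez \cite{LP} estimated the distributions of exponential functionals of Gaussian processes. For \eqref{bsre} we know of no estimate beyond \eqref{L2}, and of no lower bound on the tails.

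Our aim is to determine how far \eqref{L2} can be improved. Let the coefficients be constant, with $F\ne0$, $S\ge0$ and $R,G>0$. We prove that, as $x\to\infty$,
\begin{equation}\label{introK}
-\log P\Big(\sup_tK_t>x\Big)\sim
\begin{cases}
\dfrac{c_{H,0}}{F^2}\Big(\dfrac{B^2x}{R}\Big)^{2H},& D=0,\ B\ne0,\\[3mm]
\dfrac{(\log x)^2}{8F^2\sigma_*^2},&\text{otherwise}.
\end{cases}
\end{equation}
Here $c_{H,0}$ is the value of a variational problem that involves only $H$, and $\sigma_*^2$ is the maximum over $t$ of the variance of $\E^{\F_t}[W_T^H-W_t^H]$. So $K$ is never bounded. It has all exponential moments in the first case, and any $D\ne0$ destroys them all.

In the second case of \eqref{introK}, $\|\Theta\|_{L^2(0,T)}$ has the same asymptotics as $\sup_tK_t$. In the first case,
\begin{equation}\label{introT}
-\log P\big(\|\Theta\|_{L^2(t_0,T)}>x\big)=
\begin{cases}
x^{2+o(1)},& S=0\ \text{ or }\ t_0=0,\\
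x^{2H+1+o(1)},& S>0\ \text{ and }\ t_0>0,
\end{cases}
\end{equation}
for $0\le t_0<T$. Thus $S$, which is absent from \eqref{introK}, changes the exponent of $\Theta$.

The dimension also matters. Let the state be a vector, with $C,F$ scalar and $D=0$. If $n$ is the least integer for which $[B,AB,\dots,A^nB]$ has full row rank, then the exponent $2H$ becomes $2H/(2n+1)$, and we again identify the constant. If there is no such $n$, the tail is lognormal.

The reason for these exponents is that $K_t$ is a function of the forecast of $W^H$ made at time $t$. Such forecasts were studied by Gripenberg and Norros \cite{GN} and used as state variables by Viens and Zhang \cite{VZ}. A forecast that rises by one unit within time $1/\lambda$ has probability about $\exp(-c\lambda^{2H})$. It forces the controller to bring the state near zero in that time. By Seidman's theorem on fast controls \cite{Se}, this costs about $\lambda^{2n+1}$. For $\Theta$ we prove a formula in terms of the times at which the optimal cost is paid. The lower bounds on the probabilities in \eqref{introT} come from forecasts that make the cost large and also make it best to pay late.

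Section 2 collects the Gaussian tools. Section 3 expresses $K$ and $\Theta$ through the forecast. The tail of $K$ is found in Section 4, and \eqref{introT} is proved in Section 5. Section 6 gives two examples and lists what remains open.

\section{Preliminaries}
Let $W$ be a one-dimensional Brownian motion with augmented filtration $(\F_t)$, and put $\alpha=H-\frac12\in(0,\frac12)$. As in \cite{HHL,NVV}, $W_t^H=\int_0^tZ(t,r)dW_r$, where
\[
Z(t,r)=\int_r^tz(u,r)du,\qquad z(u,r)=\alpha\kappa_H\Big(\frac ur\Big)^{\alpha}(u-r)^{\alpha-1},\qquad
\kappa_H^2=\frac{2H\,\Gamma(\frac32-H)}{\Gamma(H+\frac12)\Gamma(2-2H)}.
\]
On every interval $[0,t]$, $W$ and $W^H$ have the same closed linear span \cite{NVV}. The function $z(u,r)$ is positive and decreasing in $u$. For $0<t\le t+s\le T$,
\begin{equation}\label{Zb}
\tfrac12\kappa_H\,t^{-\alpha}s^{2\alpha}\le Z(t+s,t)\le\kappa_HT^\alpha\,t^{-\alpha}s^{\alpha}.
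\end{equation}

Replacing $W$ by $-W$ only changes the signs of $C,D,F,\Theta$, so we assume $F>0$ in all proofs. We always write $\tau=T-t$. The norm of a function is its $L^2$ norm, and the norm of a matrix is its operator norm. The positive constants $c$ and $L$ may change between occurrences. They depend only on $H$, $T$, the coefficients, and quantities that have been fixed.

For $0\le s\le\tau$ and $\phi\in L^2(0,T)$, define the \emph{forecast} and its shift by
\[
g_t(s)=2F\,\E^{\F_t}\big[W^H_{t+s}-W^H_t\big],\qquad
h_t^\phi(s)=2F\int_0^t\big(Z(t+s,r)-Z(t,r)\big)\phi(r)dr .
\]
The field $g$ is obtained from $h^\phi$ by replacing $\phi(r)dr$ with $dW_r$. It is Gaussian and has a jointly continuous version by Kolmogorov's criterion. Primes denote derivatives in $s$, so
\begin{equation}\label{hprime}
(h^\phi_t)'(s)=2F\int_0^tz(t+s,r)\phi(r)dr,\qquad s>0.
\end{equation}

\begin{lemma}\label{gauss}
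There is a constant $N$ such that the events
\[
\Omega(\phi)=\big\{|g_t(s)-h_t^\phi(s)|\le N\sqrt s\ \text{ for all }t,s\big\},\qquad
\Omega_M=\bigcup_{\|\phi\|\le M}\Omega(\phi)
\]
satisfy $P(\Omega(\phi))\ge\frac12e^{-\|\phi\|^2/2}$ and $P(\Omega_M)\ge1-e^{-M^2/2}$.
\end{lemma}

\begin{proof}
The $\frac12$-H\"older seminorm $\Xi$ of $W^H$ is integrable, and $|g_t(s)|\le2F\sqrt s\,\E^{\F_t}\Xi$. By Doob's inequality, $P(\Omega(0))\ge\frac12$ for large $N$.

Let $\mu$ be the law of the field $g$. Its Cameron--Martin unit ball is $\mathcal O=\{h^\phi:\|\phi\|\le1\}$. For a closed symmetric set $E$, the Cameron--Martin formula gives $\mu(E+h^\phi)\ge e^{-\|\phi\|^2/2}\mu(E)$. If $\mu(E)\ge\frac12$, Borell's inequality \cite{Bo} gives $\mu(E+M\mathcal O)\ge1-e^{-M^2/2}$. Apply both to the set that defines $\Omega(0)$.
\end{proof}

On $\Omega_M$ we can choose $\phi$ measurably, by taking the one of least norm.

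The forecasts made from an infinite past are described by the operator
\[
\cT f(s)=\kappa_H\int_0^\infty\big((s+r)^\alpha-r^\alpha\big)f(r)dr,\qquad f\in L^2(0,\infty).
\]
If $f_\lambda(r)=\lambda^{H+1/2}f(\lambda r)$, then
\begin{equation}\label{scale}
\cT f_\lambda(s)=\cT f(\lambda s),\qquad\|f_\lambda\|=\lambda^H\|f\|.
\end{equation}

\begin{lemma}\label{past}
\begin{enumerate}
\item[(i)] $|\cT f(s)|\le\sqrt{v_H}\,\|f\|s^H$, where $v_H=1-\kappa_H^2/(2H)$.
\item[(ii)] For each $t$ and $\phi$ there is $f$ with $\|f\|\le\|\phi\|$ and $h_t^\phi=2F\,\cT f$ on $[0,\tau]$.
\item[(iii)] If $f\ge0$ and $\phi(r)=f(t-r)\mathbf 1_{[0,t]}(r)$, then $h_t^\phi\ge2F\,\cT(f\mathbf 1_{[0,t]})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Mandelbrot--Van Ness representation \cite{MV},
\[
\widetilde W^H_s=\kappa_H\int_\R\big((s+r)_+^\alpha-r_+^\alpha\big)d\widetilde W_r,\qquad s\in\R,
\]
is a standard fractional Brownian motion if $\widetilde W$ is a two-sided Brownian motion. For $s>0$ the part of the integral over $r>0$ has variance $v_Hs^{2H}$. This gives (i).

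We have $h_t^\phi(s)=2F\,\E[(W^H_{t+s}-W^H_t)\xi]$ with $\xi=\int_0^t\phi\,dW$. Also, $(W^H_{t+s}-W^H_t)_{-t\le s\le\tau}$ has the law of $\widetilde W^H$ on $[-t,\tau]$. Under the resulting isometry, $\xi$ corresponds to an element of the closed span of $\{\widetilde W^H_s:s\le0\}$. Such an element has the form $\int_0^\infty f\,d\widetilde W$, which proves (ii).

Part (iii) follows from $z(u,r)\ge\alpha\kappa_H(u-r)^{\alpha-1}$.
\end{proof}

\section{Value function and backward stochastic Riccati equation}
We now let the state in \eqref{state} take values in $\R^d$ and the control in $\R^k$. Thus $A\in\R^{d\times d}$ and $B,D\in\R^{d\times k}$, and the three terms in \eqref{cost} are quadratic forms with symmetric matrices $S,R,G$. Our assumptions are as follows.
\begin{enumerate}
\item[(H3.1)] All coefficients are deterministic and constant. $C$ and $F$ are real numbers with $F\ne0$. The matrix $S$ is nonnegative definite, and $R,G$ are positive definite.
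\item[(H3.2)] Either $d=k=1$ (the \emph{scalar case}) or $D=0$.
\end{enumerate}
Controls are progressively measurable with $\int_t^T|u_s|^2ds<\infty$ a.s., and $V(t,x)$ is the essential infimum of $J(u;t,x)$. Remark \ref{holder} compares this class with the one in \cite{HHL}. Integrals against $W^H$ are Young integrals, so the ordinary product rule applies to the factor $e^{FW^H}$.

Fix $t$ and put
\[
\mathcal Y_s=\exp\big\{C(W_{t+s}-W_t)-\tfrac12C^2s+F(W^H_{t+s}-W^H_t)\big\}.
\]
The substitution $X_{t+s}=\mathcal Y_sY_s$, $u_{t+s}=\mathcal Y_sv_s$ turns \eqref{state} into
\begin{equation}\label{Y}
dY_s=\big(AY_s+(B-CD)v_s\big)ds+Dv_s\,dW_{t+s},\qquad Y_0=x .
\end{equation}
Write $\mathcal Y_s^2=e^{g_t(s)}\eta_s$. The process $\log\eta$ is continuous, Gaussian and independent of $\F_t$. Its mean is $-C^2s$ and its variance is at most $8C^2s+8F^2s^{2H}$. Hence $\sup_s\eta_s^{\pm1}$ have all moments, and
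\begin{equation}\label{eta}
\E\eta_s^q\le e^{Ls},\qquad |q|\le2 .
\end{equation}

For a deterministic continuous function $g$ on $[0,\tau]$, the \emph{frozen problem} is to minimize
\begin{equation}\label{frozen}
\E\Big[\int_0^\tau e^{g(s)}\eta_s\big(Y_s^\top SY_s+v_s^\top Rv_s\big)ds+e^{g(\tau)}\eta_\tau Y_\tau^\top GY_\tau\Big]
\end{equation}
over controls $v$ adapted to the increments of $W$ after $t$. The pairs $(x,v)$ of finite cost form a vector space that does not depend on $g$, and \eqref{frozen} is a quadratic form on it. So the infimum is $x^\top\cK(t,g)x$ for a nonnegative definite matrix $\cK(t,g)$. The zero control gives
\begin{equation}\label{zero}
\|\cK(t,g)\|\le L\exp\big(\max_{[0,\tau]}g\big).
\end{equation}

\begin{lemma}\label{value}
Under (H3.1)--(H3.2), $V(t,x)=x^\top K_tx$ with $K_t=\cK(t,g_t)$. The process $K$ has a c\`adl\`ag version, and $\sup_t\|K_t\|$ has all moments. For each control of finite cost started at time $0$,
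\[
\mathcal N_t=X_t^\top K_tX_t+\int_0^t\big(X_s^\top SX_s+u_s^\top Ru_s\big)ds
\]
is a submartingale.
\end{lemma}

\begin{proof}
Given $\F_t$, every control is a control for the frozen problem with $g=g_t$. Thus $V(t,x)\ge x^\top\cK(t,g_t)x$. Moving $g$ by $\eps$ in the uniform norm changes every cost by a factor between $e^{-\eps}$ and $e^{\eps}$. We may therefore paste nearly optimal controls along a countable partition of the path space into small sets, which gives equality. Following a given control up to time $s$, and a nearly optimal one afterwards, gives $\mathcal N_t\le\E^{\F_t}\mathcal N_s$.

The moment bound follows from \eqref{zero}. Applying the submartingale property to $u=0$ and polarizing in $x$, we see that $K$ has one-sided limits along the rationals, and that $K_t\le K_{t+}$ a.s. For any control from $(t,x)$ and $s>t$ we have $J(u;t,x)\ge\E^{\F_t}[X_s^\top K_sX_s]$. Fatou's lemma gives $K_t\ge K_{t+}$ a.s. Hence $K_{t+}$ is a c\`adl\`ag version.
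\end{proof}

For the rest of this section we consider the scalar case with $x=1$. To a control of finite cost in the frozen problem, associate
\[
U_s=(\sqrt S\,Y_s,\sqrt R\,v_s)\quad(s<\tau),\qquad U_\tau=(\sqrt G\,Y_\tau,0).
\]
The cost is $\|U\|_g^2$, the squared $L^2$ norm for the measure $e^{g(s)}\eta_s\,(ds+\delta_\tau(ds))\,dP$. These $U$ form an affine space $\mathcal A$. Let $U^*$ be the element of least norm in its closure. Then
\begin{equation}\label{orth}
\langle U^*,U\rangle_g=\cK(t,g)\qquad\text{for all }U\in\mathcal A .
\end{equation}
Define the \emph{cost measure} on $[0,\tau]$ by $\nu_{t,g}(E)=\|\mathbf 1_EU^*\|_g^2$. It has total mass $\cK(t,g)$ and records when the optimal cost is paid. Put $\nu_t=\nu_{t,g_t}$.

\begin{theorem}\label{formula}
Assume (H3.1) in the scalar case. Then $K$ solves \eqref{bsre} together with a process $\Theta$ such that, for almost every $t$,
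\begin{equation}\label{Theta}
\Theta_t=2F\int_{[0,\tau]}Z(t+s,t)\,\nu_t(ds)\qquad\text{a.s.}
\end{equation}
In particular, $0\le\Theta_t/F\le2Z(T,t)K_t$.
\end{theorem}

The proof uses the Doob--Meyer decomposition as in Tang \cite{T2}. Identifying a martingale integrand with a derivative in the noise is also a classical idea; see \cite{EPQ}.

\begin{proof}
\emph{Step 1: the derivative of $\cK$.} For continuous $f$,
\[
\cK(t,g)^2\le\cK(t,g+f)\int e^{-f}d\nu_{t,g},\qquad \cK(t,g+f)\le\int e^{f}d\nu_{t,g}.
\]
The first inequality is Cauchy--Schwarz applied to \eqref{orth}. The second uses $U^*$ as a competitor. Together they show that the derivative of $\cK(t,\cdot)$ at $g$ in the direction $f$ is $\int f\,d\nu_{t,g}$.

\emph{Step 2: the martingale part.} Let $\Pi_t=\exp\{(2A-C^2)t+2CW_t+2FW_t^H\}$, the square of the uncontrolled state. Apply Lemma \ref{value} with $u=0$. The Doob--Meyer and martingale representation theorems give
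\[
\Pi_tK_t=K_0+\mathsf a_t+\int_0^t\zeta_sdW_s ,
\]
where $\mathsf a$ is predictable with square integrable total variation $|\mathsf a|_T$, and $\E\int_0^T\zeta^2ds<\infty$. Put $\Theta=\zeta/\Pi-2CK$. Then $e^{2FW^H}K$ is a semimartingale with local martingale part $\int e^{2FW^H}\Theta\,dW$.

Consider
\[
I_\eps(t)=\eps^{-1}\E^{\F_{t-\eps}}\big[\Pi_tK_t(W_t-W_{t-\eps})\big],\qquad t>\eps .
\]
The contribution of $\mathsf a$ has norm in $L^1(dt\,dP)$ at most $\E[|\mathsf a|_T\sup_{|r-r'|\le\eps}|W_r-W_{r'}|]$, which tends to zero. The contribution of the martingale is $\eps^{-1}\E^{\F_{t-\eps}}\int_{t-\eps}^t\zeta_sds$. Hence $I_\eps\to\zeta$ in $L^1(dt\,dP)$.

We can also compute $I_\eps(t)$ by shifting $W$ in the direction $\int_0^\cdot\mathbf 1_{[t-\eps,t]}dr$ and differentiating the Cameron--Martin formula. The difference quotients are dominated, because $\cK(t,g+f)$ lies between $e^{\mp\max|f|}\cK(t,g)$. By Step 1,
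\[
I_\eps(t)=\E^{\F_{t-\eps}}\Big[\Pi_t\Big(2CK_t+\frac{2F}{\eps}\int_{t-\eps}^t\int Z(t+s,r)\,\nu_t(ds)\,dr\Big)\Big].
\]
Letting $\eps\to0$ for fixed $t$ gives \eqref{Theta}.

\emph{Step 3: the drift.} Define a predictable process $\mathsf b$ of finite variation, with $\mathsf b_0=0$, by
\[
d\big(e^{2FW^H}K\big)=e^{2FW^H}\big(-\Phi(K,\Theta)dt+d\mathsf b+\Theta\,dW\big).
\]
Put $\chi=-((B+CD)K+D\Theta)/(R+D^2K)$, so that $\int_0^T\chi^2dt<\infty$ a.s. By It\^o's formula, the compensator of the submartingale $\mathcal N$ is
\begin{equation}\label{comp}
\int_0^tX_s^2\,d\mathsf b_s+\int_0^t(R+D^2K_s)(u_s-\chi_sX_s)^2ds .
\end{equation}
Let $X^*>0$ be the state under the feedback $u=\chi X$. If we switch this control off when $\int u^2ds$ reaches a given level, its cost is finite. So \eqref{comp} shows that $\mathsf b$ is nondecreasing.

Along a minimizing sequence $(u^j,X^j)$, the expectation of \eqref{comp} at time $T$ equals $J(u^j;0,1)-K_0$, which tends to zero. Thus $u^j-\chi X^j\to0$ in $L^2(dt\,dP)$. By variation of constants, $X^j\to X^*$ uniformly in probability. Fatou's lemma gives $\int_0^T(X^*)^2d\mathsf b=0$. Hence $\mathsf b=0$, and the product rule yields \eqref{bsre}.
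\end{proof}

\begin{remark}\label{holder}
In \cite{HHL} the controls are H\"older continuous of order greater than $1/2$. This gives the same $K$. Indeed, under the feedback $u^*=\chi X^*$, started from any $(t,x)$, the process $\mathcal N$ is a nonnegative local martingale. So $u^*$ is optimal. If $D\ne0$, then $|\chi_t|\le L(1+Z(T,t))$. If $D=0$, then $B\chi\le0$ and $|\chi|\le LK$. In both cases $u^*\in L^4(\Omega;L^2(t,T))$. Its one-sided mollifications are smooth and adapted, and they converge in this space. Their costs therefore converge to the optimal cost.
\end{remark}

\section{Tail of the value function}
Suppose first that $D=0$ and that $(A,B)$ is controllable. Let $n\ge0$ be the least integer with $\operatorname{rank}[B,AB,\dots,A^nB]=d$. Put
\[
\psi_\xi(s)=R^{-1/2}B^\top e^{-A^\top s}\xi,\qquad
\beta=\min\big\{|\psi_\xi^{(n)}(0)|^2:\ |\xi|=1,\ \psi_\xi^{(j)}(0)=0\text{ for }j<n\big\}.
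\]
By the choice of $n$, this set is nonempty and $\beta>0$. In the scalar case $n=0$ and $\beta=B^2/R$.

Let $\mathcal P_n$ be the set of real polynomials of degree $n$ with leading coefficient $1/n!$, and define
\begin{equation}\label{cH}
c_{H,n}=\inf\Big\{\tfrac12\|f\|^2:\ \int_0^\infty e^{-2\cT f(s)}p(s)^2ds\le1\ \text{ for some }p\in\mathcal P_n\Big\}.
\end{equation}

\begin{theorem}\label{weibull}
Assume (H3.1), that $D=0$, and that $(A,B)$ is controllable. Then $0<c_{H,n}<\infty$. For each $t\in(0,T)$, as $x\to\infty$,
\[
-\log P\big(\|K_t\|>x\big)\ \sim\ -\log P\Big(\sup_{0\le r\le T}\|K_r\|>x\Big)\ \sim\ \frac{c_{H,n}}{F^2}\,(\beta x)^{\frac{2H}{2n+1}} .
\]
\end{theorem}

\begin{proof}
Define $\lambda$ by $x=\lambda^{2n+1}/\beta$.

\emph{Step 1: the variational problem.} If $f\ge0$ is not zero, then $\cT f(s)>0$ for $s>0$ and $\cT f(s)\ge cs^\alpha-L$. So a large multiple of $f$ is feasible in \eqref{cH}, and $c_{H,n}<\infty$.

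Suppose that $\|f_m\|\le\rho$, $p_m\in\mathcal P_n$ and $\int_0^me^{-2\cT f_m}p_m^2ds\le1+1/m$ for $m=1,2,\dots$. By Lemma \ref{past}(i), the $p_m$ are bounded in $L^2(0,1)$. Along a subsequence, $p_m\to p\in\mathcal P_n$ and $f_m\to f$ weakly, so $\cT f_m\to\cT f$ pointwise. By Fatou's lemma $f$ is feasible, and $\|f\|\le\rho$.

This has two consequences. The infimum in \eqref{cH} is attained, and it is positive because $f=0$ is not feasible. Also, if $\rho^2/2<c_{H,n}$, there is $m$ such that
\begin{equation}\label{cut}
\int_0^me^{-2\cT f}p^2ds\ge1+\frac1m\qquad\text{for all }\|f\|\le\rho,\ p\in\mathcal P_n .
\end{equation}

\emph{Step 2: upper bound on the probability.} Fix such $\rho$ and $m$, and put $M=\rho\lambda^H/F$. We show that $\sup_t\|K_t\|\le x$ on $\Omega_M$ when $\lambda$ is large. The estimates below are uniform in $t$ and in $\|\phi\|\le M$.

By Lemma \ref{past}(ii) and \eqref{scale}, $h_t^\phi(s)=2\cT f(\lambda s)$ with $\|f\|\le\rho$. In particular $|h_t^\phi(s)|\le L$ for $s\le m/\lambda$. If $\tau\le m/\lambda$, then \eqref{zero} gives $\|K_t\|\le L$.

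If $\tau>m/\lambda$, we steer a unit initial state $y$ to zero at time $m/\lambda$ with a deterministic control $v$. The least value of $\int_0^{m/\lambda}e^{h_t^\phi}v^\top Rv\,ds$ among such controls is $y^\top\mathcal G^{-1}y$, where the Gramian $\mathcal G$ is given by
\begin{equation}\label{gram}
\lambda^{2n+1}\xi^\top\mathcal G\xi=\int_0^me^{-2\cT f(s)}\big|\lambda^n\psi_\xi(s/\lambda)\big|^2ds .
\end{equation}
We claim that \eqref{gram} is at least $(1+1/m)\beta-o(1)$, uniformly in $|\xi|=1$ and $\|f\|\le\rho$. On $[0,m]$,
\[
\lambda^n\psi_\xi(s/\lambda)=\sum_{j=0}^n\lambda^{n-j}\psi_\xi^{(j)}(0)\frac{s^j}{j!}+O(1/\lambda).
\]
Take any sequence $(\lambda,f,\xi)$ with $\lambda\to\infty$ along which \eqref{gram} stays bounded. The weights are bounded above and below, so the coefficients of this polynomial stay bounded. Therefore $\psi_\xi^{(j)}(0)\to0$ for $j<n$, and $\liminf|\psi_\xi^{(n)}(0)|^2\ge\beta$. The component of the polynomial in the direction of $\psi_\xi^{(n)}(0)$ is $|\psi_\xi^{(n)}(0)|$ times an element of $\mathcal P_n$. The claim now follows from \eqref{cut}.

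On $\Omega(\phi)$, \eqref{eta} gives $e^{g_t(s)}\E\eta_s\le(1+o(1))e^{h_t^\phi(s)}$ for $s\le m/\lambda$. So the control part of the cost is at most $(1+o(1))x/(1+1/m)$. Since $|Y_s|^2\le L(1+\|v\|^2/\lambda)\le L\lambda^{2n}$, the state part is at most $L\lambda^{2n-1}=o(x)$. Hence $\|K_t\|\le x$ for large $\lambda$. Lemma \ref{gauss} gives
\[
P\Big(\sup_t\|K_t\|>x\Big)\le\exp\Big(-\frac{\rho^2\lambda^{2H}}{2F^2}\Big),
\]
and $\rho^2/2$ can be taken arbitrarily close to $c_{H,n}$.

\emph{Step 3: lower bound on the probability.} Fix $t\in(0,T)$. Every control started from $Y_0=\xi$ satisfies
\[
|\xi|^2=\xi^\top e^{-A\tau}Y_\tau-\int_0^\tau\psi_\xi(s)^\top R^{1/2}v_s\,ds .
\]
Taking expectations and using Cauchy--Schwarz and \eqref{eta}, we get
\begin{equation}\label{dual}
\|K_t\|\ge\frac{|\xi|^2}{Q(\xi)},\qquad
Q(\xi)=\int_0^\tau e^{Ls-g_t(s)}|\psi_\xi(s)|^2ds+Le^{-g_t(\tau)}|\xi|^2 .
\end{equation}

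Fix $f\ge0$ and $p\in\mathcal P_n$ with $\int_0^\infty e^{-2\cT f}p^2ds<1$. We can make $\frac12\|f\|^2$ arbitrarily close to $c_{H,n}$: take the absolute value of a minimizer and multiply it by a number slightly above $1$. Put $\phi(r)=F^{-1}f_\lambda(t-r)\mathbf 1_{[0,t]}(r)$. Then $\|\phi\|\le\lambda^H\|f\|/F$, and Lemma \ref{past}(iii) gives
\[
h_t^\phi(s/\lambda)\ge2\cT(f\mathbf 1_{[0,\lambda t]})(s),\qquad 0\le s\le\lambda\tau .
\]
The right side increases to $2\cT f(s)$, and it is at least $cs^\alpha-L$ for large $\lambda$.

Let $\xi$ attain the minimum that defines $\beta$. Write $p(s)=\sum_{j=0}^np_js^{n-j}/(n-j)!$, where $p_0=1$, and put $\xi_\lambda=\sum_{j=0}^np_j\lambda^{-j}(-A^\top)^j\xi$. Then $\xi_\lambda\to\xi$ and $\psi_{\xi_\lambda}=\sum_jp_j\lambda^{-j}\psi_\xi^{(j)}$. Consequently
\[
\lambda^n\psi_{\xi_\lambda}(s/\lambda)\to p(s)\psi_\xi^{(n)}(0),\qquad
|\lambda^n\psi_{\xi_\lambda}(s/\lambda)|\le L(1+s)^n\quad(s\le\lambda\tau).
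\]
On $\Omega(\phi)$ we have $g_t(s)\ge h_t^\phi(s)-N\sqrt s$. By dominated convergence, uniformly on that event,
\[
\limsup_{\lambda\to\infty}\lambda^{2n+1}Q(\xi_\lambda)\le\beta\int_0^\infty e^{-2\cT f}p^2ds<\beta .
\]
By \eqref{dual}, $\|K_t\|>x$ on $\Omega(\phi)$ for large $\lambda$. This event has probability at least $\frac12\exp(-\lambda^{2H}\|f\|^2/(2F^2))$, which matches Step 2.
\end{proof}

\begin{remark}
Lemma \ref{past}(i) and \eqref{cH} give $c_{H,0}\ge\Gamma(1+1/H)^{2H}/(8v_H)$. This tends to infinity as $H\downarrow1/2$, in agreement with the fact that $K$ is deterministic at $H=1/2$.
\end{remark}

For the remaining cases, put
\[
\sigma_t^2=\int_0^t\big(Z(T,r)-Z(t,r)\big)^2dr,\qquad\sigma_*=\max_{0\le t\le T}\sigma_t .
\]
The function $\sigma$ is continuous, positive on $(0,T)$, and zero at both ends.

\begin{theorem}\label{lognormal}
Assume (H3.1)--(H3.2), and that either $D\ne0$ or $(A,B)$ is not controllable. For each $t\in(0,T)$, as $x\to\infty$,
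\[
-\log P\big(\|K_t\|>x\big)\sim\frac{(\log x)^2}{8F^2\sigma_t^2},\qquad
-\log P\Big(\sup_{0\le r\le T}\|K_r\|>x\Big)\sim\frac{(\log x)^2}{8F^2\sigma_*^2}.
\]
In the scalar case, the second relation also holds for $\|\Theta\|_{L^2(0,T)}$.
\end{theorem}

\begin{proof}
We first find a unit initial state from which every control of finite cost satisfies
\begin{equation}\label{term}
\E\big[\eta_\tau|Y_\tau|^2\big]\ge c .
\end{equation}
If $D=0$, choose a unit vector $\xi$ with $\psi_\xi\equiv0$ and start from it. Then $\xi^\top e^{-A\tau}Y_\tau=1$, and \eqref{term} follows from \eqref{eta}.

If $D\ne0$, we are in the scalar case. Put $\vartheta=(B-CD)/D$ and
\[
\mathcal L_s=\exp\big\{-As-\vartheta(W_{t+s}-W_t)-\tfrac12\vartheta^2s\big\}.
\]
By \eqref{Y}, $\mathcal LY$ is a local martingale. Finite cost and H\"older's inequality give $\|v\|\in L^{3/2}(\Omega)$. The Burkholder--Davis--Gundy inequality then gives $\sup_s|Y_s|\in L^{3/2}(\Omega)$. So $\sup_s|\mathcal L_sY_s|$ is integrable, and
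\[
1=\big(\E[\mathcal L_\tau Y_\tau]\big)^2\le\E[\eta_\tau Y_\tau^2]\;\E[\eta_\tau^{-1}\mathcal L_\tau^2].
\]
This proves \eqref{term}.

Together with \eqref{zero}, we obtain
\[
ce^{g_t(\tau)}\le\|K_t\|\le L\exp\big(\max_sg_t(s)\big).
\]
The variable $g_t(\tau)$ is centered Gaussian with variance $4F^2\sigma_t^2$. On $\Omega_M$ we have $\max_sg_t(s)\le2F\sigma_tM+N\sqrt T$ for all $t$. Both relations for $K$ follow from Lemma \ref{gauss}.

In the scalar case, Theorem \ref{formula} gives $\|\Theta\|_{L^2(0,T)}\le2FT^H\sup_tK_t$. Conversely, \eqref{term} passes to the closure of $\mathcal A$, so $\nu_t(\{\tau\})\ge ce^{g_t(\tau)}$ and $\Theta_t\ge cZ(T,t)e^{g_t(\tau)}$. Choose $t_*$ with $\sigma_{t_*}=\sigma_*$, and $\phi$ of norm one with $h_{t_*}^\phi(T-t_*)=2F\sigma_*$. Fix $\eps>0$. Then $h_t^\phi(\tau)\ge2F(\sigma_*-\eps)$ for $t$ near $t_*$. On $\Omega(M\phi)$ this gives $\|\Theta\|_{L^2(0,T)}\ge ce^{2F(\sigma_*-\eps)M}$. Apply Lemma \ref{gauss} and let $\eps\to0$.
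\end{proof}

\section{Tail of the martingale term}
Throughout this section we assume (H3.1) in the scalar case, with $D=0$ and $B\ne0$. Since $Z(t,t)=0$, formula \eqref{Theta} gives little weight to cost that is paid at once. We therefore begin by locating the mass of the cost measure.

\begin{lemma}\label{mass}
Let $g$ be continuous on $[0,\tau]$ and $0<\ell\le\tau$. Write $\cK=\cK(t,g)$ and $\nu=\nu_{t,g}$.
\begin{enumerate}
\item[(i)] $\cK\le L\ell^{-1}\exp(\max_{[0,\ell]}g)$.
\item[(ii)] There is $c_0>0$, independent of $t,g,\ell$, such that $\cK\int_0^\ell e^{-g}ds\le c_0$ implies
\[
\nu([\ell,\tau])\ge c_0\Big(\int_\ell^\tau e^{-g}ds+e^{-g(\tau)}\Big)^{-1}.
\]
\item[(iii)] If $S>0$, then
\[
\nu([\ell,\tau])\le L\cK\Big[\ell+\Big(\cK\Big/\int_0^\ell e^{g}ds\Big)^{1/2}\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the deterministic trajectory $Y_s=e^{As}(1-s/\ell)_+$.

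For (ii), every element of $\mathcal A$ satisfies $1=\E[e^{-A\tau}Y_\tau-B\int_0^\tau e^{-As}v_sds]$. By \eqref{eta} the right side is a continuous linear functional of $U$, so the identity extends to $U^*$. Splitting at $\ell$ and applying Cauchy--Schwarz gives
\[
1\le L\Big(\cK\int_0^\ell e^{-g}ds\Big)^{1/2}+L\,\nu([\ell,\tau])^{1/2}\Big(\int_\ell^\tau e^{-g}ds+e^{-g(\tau)}\Big)^{1/2}.
\]
Take $c_0=1/(4L^2)$.

For (iii), take a control whose cost $\cK'$ is close to $\cK$, and put $y(s)=e^{-As}\E Y_s$. Then $y(0)=1$ and $y'(s)=Be^{-As}\E v_s$. By Cauchy--Schwarz and \eqref{eta},
\[
\int_0^\ell e^{g}\Big(Sy^2+\frac R{B^2}(y')^2\Big)ds\le e^{L\ell}\cK'.
\]
Put $\eps^2=e^{L\ell}\cK'/(S\int_0^\ell e^gds)$. We show that $\nu([\ell,\tau])\le\cK(1-\cK/\cK'+L\ell+2\eps)$. Letting $\cK'\downarrow\cK$ then gives (iii).

We may assume $\eps<1$. Then $y$ reaches $\eps$ at a first time $\ell'\le\ell$. Consider the deterministic trajectory equal to $e^{As}(y(s)-\eps)/(1-\eps)$ up to $\ell'$, and to zero afterwards. It defines $U\in\mathcal A$ that vanishes on $[\ell,\tau]$ and has $\|U\|_g^2\le e^{L\ell}(1-\eps)^{-2}\cK'$. By \eqref{orth}, $\cK^2\le\nu([0,\ell))\|U\|_g^2$. Hence
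\[
\nu([\ell,\tau])\le\cK\Big(1-e^{-L\ell}(1-\eps)^2\frac{\cK}{\cK'}\Big),
\]
which implies the required bound.
\end{proof}

Next we construct forecasts that rise steeply and then stay nearly flat. The rise makes early control expensive. The flat part keeps a running state cost from forcing the controller to act early.

\begin{lemma}\label{pulse}
Fix $T_1\in(0,T)$. There are positive constants $m,\eps,c,L$ with the following property. Let $\Lambda$ be large and $\delta=\eps\Lambda e^{-\Lambda}$. Let $4\delta\le\theta_1<\dots<\theta_J\le T_1$ have gaps of at least $m\delta$. Then there is $\phi$ with $\|\phi\|^2\le LJ\Lambda^2\delta^{-2H}$ such that, a.s.\ on $\Omega(\phi)$,
\[
\int_{\theta_1}^T\Theta_t^2dt\ge c\,\frac\Lambda\delta\sum_{j=1}^J\theta_j^{-2\alpha}.
\]
\end{lemma}

\begin{proof}
The number $\eps$ is chosen at the end. Until then no constant depends on it.

\emph{Step 1: one pulse.} Let $w=\mathbf 1_{(-1,0]}-2\cdot\mathbf 1_{(-2,-1]}+\mathbf 1_{(-3,-2]}$ and
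\[
q(u)=\int(u-r)^{\alpha-1}w(r)dr,\qquad u\ge0 .
\]
This is an average of second differences of the strictly convex function $r^{\alpha-1}$. So $q$ is continuous and positive, and $q(u)\le L(1+u)^{\alpha-3}$. Put
\[
\phi_i(r)=\delta^{-1-\alpha}(r/\theta_i)^\alpha\,w\big((r-\theta_i)/\delta\big).
\]
Then $\|\phi_i\|^2\le6\delta^{-2H}$. For $t\ge\theta_i$ and $u=(t+s-\theta_i)/\delta$, \eqref{hprime} gives
\[
(h_t^{\phi_i})'(s)=2F\alpha\kappa_H\Big(\frac{t+s}{\theta_i}\Big)^\alpha\frac{q(u)}\delta .
\]
Let $\gamma=1-2\alpha>0$. Since $1\le(t+s)/\theta_i\le1+u$,
\begin{equation}\label{one}
0<(h_t^{\phi_i})'(s)\le\frac L\delta(1+u)^{-2-\gamma},\qquad
(h_t^{\phi_i})'(s)\ge\frac c\delta\quad\text{if }u\le2 .
\end{equation}

\emph{Step 2: the amplitudes.} For $i\le j$ put $e_{ij}=h_{\theta_j}^{\phi_i}(T-\theta_j)$. By \eqref{one} there is $c_1>0$ with $c_1\le e_{jj}\le L$, and
\[
\sum_{i<j}e_{ij}\le L\sum_{l\ge1}(lm)^{-1-\gamma}.
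\]
Fix $m\ge5$ so that the right side is at most $c_1/2$. Define $a_1,a_2,\dots$ successively by $\sum_{i\le j}a_ie_{ij}=\Lambda$. If $0\le a_i\le\Lambda/c_1$ for $i<j$, then the earlier pulses contribute between $0$ and $\Lambda/2$. By induction, $c\Lambda\le a_j\le\Lambda/c_1$ for all $j$.

Put $\phi=\sum_ja_j\phi_j$. The supports are disjoint, so $\|\phi\|^2\le LJ\Lambda^2\delta^{-2H}$.

\emph{Step 3: the forecast.} Let $t\in[\theta_j,\theta_j+\delta/\Lambda]$ and $h=h_t^\phi$. The later pulses have not started. Summing \eqref{one} over $i\le j$ gives
\[
0<h'(s)\le\frac{L\Lambda}\delta\Big(1+\frac s\delta\Big)^{-1-\gamma},\qquad
h'(s)\ge\frac{c\Lambda}\delta\quad\text{for }s\le\delta .
\]
As $\phi$ vanishes on $(\theta_j,t]$, we also have $h(\tau)=\Lambda-h^\phi_{\theta_j}(t-\theta_j)\in[\Lambda-L,\Lambda]$. It follows that $h\le\Lambda$ and
\[
h(s)\ge c\Lambda\min(s/\delta,1)\quad\text{for all }s,\qquad
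h(s)\ge\Lambda-L\quad\text{for }s\ge\Lambda^{1/\gamma}\delta .
\]
Therefore, on $\Omega(\phi)$ and for all $\ell\le\tau$,
\[
\int_0^\ell e^{-g_t}ds\le L\Big(\frac\delta\Lambda+\Lambda^{1/\gamma}\delta e^{-c\Lambda}+\ell e^{-\Lambda}\Big)\le L(\eps+\ell)e^{-\Lambda}.
\]
Moreover $e^{-g_t(\tau)}\le Le^{-\Lambda}$, and $K_t\le Le^\Lambda$ by \eqref{zero}.

Now fix $\eps<(T-T_1)/2$ so small that Lemma \ref{mass}(ii) applies with $\ell=\eps$. It gives $\nu_t([\eps,\tau])\ge ce^\Lambda$. By \eqref{Theta} and \eqref{Zb},
\[
\Theta_t\ge c\,t^{-\alpha}e^\Lambda\ge c\,\theta_j^{-\alpha}\Lambda/\delta .
\]
Square this and integrate over the $J$ intervals of length $\delta/\Lambda$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{tailTheta}
Assume (H3.1) in the scalar case, with $D=0$ and $B\ne0$. Fix $t_0\in[0,T)$ and put
\[
I(x)=-\log P\big(\|\Theta\|_{L^2(t_0,T)}>x\big).
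\]
There are $c,L>0$ such that the following hold for all large $x$.
\begin{enumerate}
\item[(i)] If $S=0$, then $cx^2\le I(x)\le Lx^2$.
\item[(ii)] If $S>0$ and $t_0=0$, then $cx^2\le I(x)\le Lx^2\log x$.
\item[(iii)] If $S>0$ and $t_0>0$, then
\[
c\,x^{2H+1}(\log x)^{1-2H}\le I(x)\le L\,x^{2H+1}(\log x)^{3/2-H}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: $I(x)\ge cx^2$ in all cases.} Work on $\Omega(\phi)$ with $\|\phi\|\le M$, and put
\[
a(t)=2F\int_0^tz(t,r)|\phi(r)|dr=2F\alpha\kappa_H\,t^\alpha\int_0^1\rho^{-\alpha}(1-\rho)^{\alpha-1}|\phi(\rho t)|\,d\rho .
\]
By Minkowski's inequality and $\alpha<\frac12$,
\begin{equation}\label{hardy}
\Big(\int_0^Tt^{-2\alpha}a(t)^2dt\Big)^{1/2}\le LM\int_0^1\rho^{-\alpha-1/2}(1-\rho)^{\alpha-1}d\rho\le LM .
\end{equation}
Since $z$ decreases in its first variable, $|(h_t^\phi)'|\le a(t)$. Use \eqref{zero} if $a(t)\tau\le1$, and Lemma \ref{mass}(i) with $\ell=1/a(t)$ otherwise. In both cases
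\begin{equation}\label{Ka}
K_t\le L(1+a(t)).
\end{equation}
By Theorem \ref{formula} and \eqref{Zb}, $0\le\Theta_t\le Lt^{-\alpha}K_t$. Hence $\|\Theta\|_{L^2(0,T)}\le L(1+M)$ on $\Omega_M$, and Lemma \ref{gauss} gives $I(x)\ge cx^2$.

\emph{Step 2: the lower bound on $I$ in (iii).} Keep the notation of Step 1. For small $\ell>0$ and $t_0\le t<T-\ell$, put
\[
p(t)=(h_t^\phi)'(\ell),\qquad b(t)=2F\int_0^t\big(z(t,r)-z(t+\ell,r)\big)|\phi(r)|dr .
\]
Then $|(h_t^\phi)'(s)-p(t)|\le b(t)$ for $0<s\le\ell$. The kernel in $b$ is at most
\[
Lr^{-\alpha}\big[(t-r)^{\alpha-1}-(t+\ell-r)^{\alpha-1}\big].
\]
For $r<t_0/2$ this is at most $L\ell r^{-\alpha}$. For $r\ge t_0/2$ it is bounded by a convolution kernel whose $L^1$ norm is at most $L\ell^\alpha$. Therefore
\begin{equation}\label{b}
\|b\|_{L^2(t_0,T-\ell)}\le LM\ell^\alpha .
\end{equation}

Put $p_0=32\,\ell^{-1}\log(1/\ell)$. We distinguish three cases for $t\ge t_0$.

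If $\tau\le\ell$, then $\Theta_t\le L\ell^\alpha K_t$ by \eqref{Theta} and \eqref{Zb}.

If $\tau>\ell$ and $p(t)\le2b(t)+p_0$, then $(h_t^\phi)'\le3b(t)+p_0$ on $(0,\ell]$. Apply Lemma \ref{mass}(i) on the interval of length $1/(3b(t)+p_0)\le\ell$. This gives $\Theta_t\le LK_t\le L(b(t)+p_0)$.

If $\tau>\ell$ and $p=p(t)>2b(t)+p_0$, then $p/2\le(h_t^\phi)'\le2p$ on $(0,\ell]$. Lemma \ref{mass}(i) gives $K_t\le Lp$. Also $\int_0^\ell e^{g_t}ds\ge c\ell e^{p\ell/4}$. Hence
\[
K_t\Big/\int_0^\ell e^{g_t}ds\le L\ell^{-2}(p\ell)e^{-p\ell/4}\le L\ell^{-2}e^{-p\ell/8}\le L\ell^2 .
\]
By Lemma \ref{mass}(iii), $\nu_t([\ell,\tau])\le L\ell K_t$. Splitting \eqref{Theta} at $\ell$, we again get $\Theta_t\le L\ell^\alpha K_t$.

Combining the three cases with \eqref{hardy}, \eqref{Ka} and \eqref{b}, we find a constant $L_1$ such that
\[
\|\Theta\|_{L^2(t_0,T)}\le L_1\big(M\ell^\alpha+\ell^{-1}\log(1/\ell)\big)\qquad\text{on }\Omega_M .
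\]
Take $\ell=2L_1x^{-1}\log x$ and $M=x\ell^{-\alpha}/(2L_1)$. For large $x$ the right side is at most $x$. By Lemma \ref{gauss},
\[
I(x)\ge M^2/2\ge c\,x^{2H+1}(\log x)^{1-2H}.
\]

\emph{Step 3: the upper bounds on $I$ in (ii) and (iii).} For (ii), use Lemma \ref{pulse} with $J=1$ and $\theta_1=4\delta$. On $\Omega(\phi)$ we get $\int_0^T\Theta^2dt\ge c\Lambda\delta^{-2H}$. Choose $\Lambda$ so that this bound equals $2x^2$. Then $\Lambda\le L\log x$ and
\[
\|\phi\|^2\le L\Lambda^2\delta^{-2H}\le Lx^2\log x .
\]
For (iii), place pulses at spacing $m\delta$ throughout $[t_0,(t_0+T)/2]$, so that $J$ is of order $1/\delta$. On $\Omega(\phi)$ we get $\int_{t_0}^T\Theta^2dt\ge c\Lambda\delta^{-2}$. Choose $\Lambda$ so that this equals $2x^2$. Then
\[
\|\phi\|^2\le L\Lambda^2\delta^{-2H-1}\le Lx^{2H+1}(\log x)^{3/2-H}.
\]
In both cases Lemma \ref{gauss} gives the bound on $I$.

\emph{Step 4: the upper bound on $I$ in (i).} Here the forecast will rise and then fall back, and we hold its endpoint fixed over an interval of times. Fix $t_0<t_1<t_2<T$. Let $\phi$ be bounded on $[0,t_1]$ and zero near $0$. Extend it by solving
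\begin{equation}\label{volterra}
Z(T,t)\phi(t)=\int_0^tz(t,r)\phi(r)dr,\qquad t_1<t\le t_2,
\end{equation}
and by zero afterwards. On this interval $Z(T,t)$ is bounded below, so \eqref{volterra} is a weakly singular Volterra equation of the second kind. Its Neumann series gives a bounded solution, which is nonnegative if $\phi\ge0$ on $[0,t_1]$. Since
\[
h_t^\phi(T-t)=2F\int_0^t\Big(Z(T,u)\phi(u)-\int_0^uz(u,r)\phi(r)dr\Big)du,
\]
the endpoint $h_t^\phi(\tau)$ is constant for $t\in[t_1,t_2]$. As $\phi$ is bounded, $(h_t^\phi)'(s)$ is jointly continuous for these $t$ and $0\le s\le\tau$.

Choose disjoint compact intervals $E_1,E_2\subset(0,t_1)$ of positive length, with $E_1$ to the left of $E_2$. The logarithmic derivative of $z(u,r)$ in $u$ is $\alpha/u-(1-\alpha)/(u-r)$, which strictly decreases in $r$. So the ratio
\[
\int_{E_2}z(u,r)dr\Big/\int_{E_1}z(u,r)dr
\]
strictly decreases for $u\in[t_1,T]$.

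Let $\phi_1$ be the extension of $\mathbf 1_{E_2}-\vartheta\mathbf 1_{E_1}$, with $\vartheta$ chosen to make the endpoint zero. Then $(h_{t_1}^{\phi_1})'$ is positive at $0$, negative at $T-t_1$, and changes sign once. The quotient $h_t^{\phi_1}(s)/(s(\tau-s))$ extends continuously to $s=0$ and $s=\tau$, and it is positive at $t=t_1$. After moving $t_2$ closer to $t_1$, we have
\[
h_t^{\phi_1}(s)\ge cs(\tau-s),\qquad h_t^{\phi_1}(\tau)=0,\qquad t\in[t_1,t_2].
\]
Let $\phi_2\ge0$ be the extension of the multiple of $\mathbf 1_{E_2}$ whose endpoint is $1$. Then $h_t^{\phi_2}\ge0$.

For small $\eps>0$ and $M\ge1/\eps$, put $\phi=M\phi_1+\log(\eps M)\phi_2$. On $\Omega(\phi)$, for $t\in[t_1,t_2]$,
\[
\int_0^\tau e^{-g_t}ds\le\frac LM,\qquad c\eps M\le e^{g_t(\tau)}\le L\eps M,
\]
with constants independent of $\eps$. Because $S=0$, the zero control gives $K_t\le Le^{g_t(\tau)}\le L\eps M$. Fix $\eps$ so small that Lemma \ref{mass}(ii) applies with $\ell=\tau$. Then $\nu_t(\{\tau\})\ge cM$, and so $\Theta_t\ge cM$ for almost every $t\in[t_1,t_2]$. Since $\|\phi\|\le LM$, Lemma \ref{gauss} gives $I(x)\le Lx^2$.
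\end{proof}

\section{Conclusion and discussion}
Under (H3.1)--(H3.2) we have found the leading term of the logarithm of the tail of $K$. In the scalar case we have also found the tail exponent of the $L^2$ norm of $\Theta$. Constant coefficients satisfy the assumptions of \cite{HHL}. So any improvement of \eqref{L2} under those assumptions must allow a lognormal tail for both $K$ and $\Theta$.

Two examples show how sensitive the answer is. First take the scalar problem with $A=C=S=0$ and $B=F=R=G=1$. If $D=0$, then $\E\exp(\theta\sup_tK_t)$ is finite for every $\theta>0$, because $2H>1$. Also, $\E\exp(\theta\int_0^T\Theta_t^2dt)$ is finite for small $\theta$ and infinite for large $\theta$. If $D\ne0$, however small, then for every $a>0$ and $t\in(0,T)$,
\[
\E\exp(K_t^a)=\E\exp\big(\|\Theta\|_{L^2(0,T)}^a\big)=\infty .
\]
Next take the double integrator
\[
dX^1=X^2ds+X^1\circ dW^H,\qquad dX^2=u\,ds+X^2\circ dW^H,
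\]
with $R=1$ and $G$ the identity. Here $n=\beta=1$, and the tail exponent is $2H/3<1$. So $\|K_t\|$ has no exponential moment for $0<t<T$, although the system is controllable through its drift.

Two questions remain open. The bounds in Theorem \ref{tailTheta}(ii) and (iii) differ by logarithmic factors, and we do not know the exact order. Also, our treatment of vector systems needs $C$ and $F$ to be scalar and $D$ to vanish. For general matrices the noise changes the directions in which the control acts, and the tail is not known.

\begin{thebibliography}{99}
\bibitem{Bi} J.-M. Bismut, \emph{Linear quadratic optimal stochastic control with random coefficients}, SIAM J. Control Optim., 14 (1976), pp. 419--444.
\bibitem{BGW} H. Boedihardjo, X. Geng, and S. Wang, \emph{Optimal tail estimates for differential equations driven by fractional Brownian motion}, arXiv:2610.06152, 2026.
\bibitem{Bo} C. Borell, \emph{The Brunn--Minkowski inequality in Gauss space}, Invent. Math., 30 (1975), pp. 207--216.
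\bibitem{CLL} T. Cass, C. Litterer, and T. Lyons, \emph{Integrability and tail estimates for Gaussian rough differential equations}, Ann. Probab., 41 (2013), pp. 3026--3050.
\bibitem{DFG} J. Diehl, P. K. Friz, and P. Gassiat, \emph{Stochastic control with rough paths}, Appl. Math. Optim., 75 (2017), pp. 285--315.
\bibitem{DP} T. E. Duncan and B. Pasik-Duncan, \emph{Linear-quadratic fractional Gaussian control}, SIAM J. Control Optim., 51 (2013), pp. 4504--4519.
\bibitem{EPQ} N. El Karoui, S. Peng, and M. C. Quenez, \emph{Backward stochastic differential equations in finance}, Math. Finance, 7 (1997), pp. 1--71.
\bibitem{GN} G. Gripenberg and I. Norros, \emph{On the prediction of fractional Brownian motion}, J. Appl. Probab., 33 (1996), pp. 400--410.
\bibitem{HHL} Y. Han, Y. Hu, and Y. Li, \emph{Dynamic programming principle for controlled systems driven by fractional Brownian motions and related backward stochastic Riccati equations}, arXiv:2611.00535, 2026.
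\bibitem{HZ} Y. Hu and X. Y. Zhou, \emph{Stochastic control for linear systems driven by fractional noises}, SIAM J. Control Optim., 43 (2005), pp. 2245--2277.
\bibitem{LP} J. A. L\'opez-Mimbela and G. P\'erez-Su\'arez, \emph{Estimates for exponential functionals of continuous Gaussian processes with emphasis on fractional Brownian motion}, arXiv:2301.05791, 2023.
\bibitem{MV} B. B. Mandelbrot and J. W. Van Ness, \emph{Fractional Brownian motions, fractional noises and applications}, SIAM Rev., 10 (1968), pp. 422--437.
\bibitem{NVV} I. Norros, E. Valkeila, and J. Virtamo, \emph{An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions}, Bernoulli, 5 (1999), pp. 571--587.
\bibitem{Se} T. I. Seidman, \emph{How violent are fast controls?}, Math. Control Signals Systems, 1 (1988), pp. 89--95.
\bibitem{T1} S. Tang, \emph{General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations}, SIAM J. Control Optim., 42 (2003), pp. 53--75.
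\bibitem{T2} S. Tang, \emph{Dynamic programming for general linear quadratic optimal stochastic control with random coefficients}, SIAM J. Control Optim., 53 (2015), pp. 1082--1106.
\bibitem{VZ} F. Viens and J. Zhang, \emph{A martingale approach for fractional Brownian motions and related path dependent PDEs}, Ann. Appl. Probab., 29 (2019), pp. 3489--3540.
\end{thebibliography}

\end{document}
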